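# The Price of a Flat Base in Vector Optimization: Sharp Bounds for Condition Numbers and Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much steepest descent loses on a vector optimization problem (VOP) when the base of the dual cone is flat, that is, a hyperplane section. The best flat base is governed by the vector condition number $\kappa_v$, which we compare with the largest condition number $\kappa_s$ of a linear scalarization. For every dimension $m\ge2$ of the objective space and every $\kappa_s$, we find the largest possible $\kappa_v$. It equals $(m-1)\kappa_s^2/(\kappa_s+m-2)$ when $\kappa_s\ge m-2$, and tends to $\kappa_s^2$ as $m\to\infty$. For a fixed cone, the worst ratio $\kappa_v/\kappa_s$ is $1$ if the cone is simplicial and at least $2$ otherwise. It is at most the barrier parameter of the cone, and equals the rank for irreducible symmetric cones. A curved base removes the loss and attains the optimal unit-step factor $1-1/\kappa_s$. In general, the loss cannot be removed by any monotone line search, or by unit steps that switch among exponentially many flat bases.

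## 1. Introduction

We study the problem

$$\min{}_K\ F(x),\tag{VOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ and $K\subset\mathbb R^m$ is a proper cone (closed, convex, pointed, with nonempty interior). We write $a\preceq b$ if $b-a\in K$, and $K^*$ for the dual cone. A *base* of $K^*$ is a compact convex set $C$ with $0\notin C$ and $\operatorname{cone}(C)=K^*$. We call a base *flat* if it has the form

$$C_e:=\{c\in K^*:\langle c,e\rangle=1\},\qquad e\in\operatorname{int}K.$$

Multiobjective optimization is the case $K=\mathbb R^m_+$. Other cones arise, for instance, when the objective is a covariance matrix.

The steepest descent method of Fliege and Svaiter (2000) was carried over to general cones by Graña Drummond and Svaiter (2005). Its direction is

$$d_C(x):=\arg\min_{d\in\mathbb R^n}\ \max_{c\in C}\ \langle c,JF(x)d\rangle+\tfrac12\|d\|^2 .$$

On the orthant with the unit simplex as base, the linear rates of Fliege et al. (2019) and Tanabe et al. (2023) deteriorate when the objectives have different scales. Chen et al. (2024b) removed this effect by dividing each objective by its smoothness constant.

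For general cones, Chen et al. (2024a) describe the curvature of $F$ by a strong convexity vector $\mu$ and a smoothness vector $\ell$. They introduce the condition number $\kappa=\max_{c\in C}\langle c,\ell\rangle/\langle c,\mu\rangle$, recommend the flat base $C_\ell$, and prove the factor $\sqrt{1-1/\kappa}$. On the orthant, their number is the largest condition number of a single objective. Their definitions ask for a least $\ell$ and a greatest $\mu$, which need not exist when the order is not a lattice. Their proofs apply to any valid pair, however, so one can use the best pair. We ask:

> **(Q)** *Is a VOP as well conditioned as its worst scalarization? If not, how much does the best flat base lose?*

Let $\kappa_v$ be the condition number of the best pair, and let $\kappa_s$ be the largest condition number of a function $\langle c,F\rangle$ with $c\in K^*\setminus\{0\}$. Our answer has three parts.

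(i) We find the largest value of $\kappa_v$ for given $m$ and $\kappa_s$ (Theorem 3.1). It is within a factor $2$ of $\kappa_s\min\{\kappa_s,m-1\}$.

(ii) We study the *price* $\rho(K):=\sup_F\kappa_v/\kappa_s$ of a fixed cone. It is $1$ for simplicial cones and lies in $[2,m-1]$ for all others (Theorem 4.1). It is at most the parameter of any logarithmically homogeneous self-concordant barrier, and equals the rank for irreducible symmetric cones (Theorem 4.2).

(iii) We show that the algorithm itself suffers this loss. With unit steps, the exact worst-case factor is $1-1/\kappa_v$ for the best flat base and $1-1/\kappa_s$ for the best base (Theorem 5.1, Proposition 6.1). The loss can persist under line search and under switching of flat bases (Theorems 6.1 and 6.2).

The closest earlier work is geometric. A proper cone has the Riesz interpolation property exactly when it is simplicial (see Aliprantis and Tourky, 2007), and $\rho(K)$ measures the failure of this property. Aubrun et al. (2021) prove a dichotomy of similar flavor for tensor products of cones. Theorem 3.1 is a Jung-type inequality for the metric of Thompson (1963), and its use of Helly's theorem is the classical route to such inequalities (compare Bohnenblust, 1938). Haettel (2022) used John's ellipsoid to show that this metric is coarsely injective on positive definite matrices. Our barrier bound extends that argument. We have not found the sharp constants or their algorithmic consequences in the literature.

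Section 2 fixes notation. Sections 3 and 4 compare the two condition numbers, first in a fixed dimension and then for a fixed cone. Sections 5 and 6 treat curved and flat bases, and Section 7 concludes.

## 2. Preliminaries

For sets, $B\preceq A$ means that $b\preceq a$ for all $b\in B$ and $a\in A$. Order intervals are compact. A nonzero vector of a cone is *extreme* if it spans an extreme ray. A cone is *simplicial* if it is generated by a basis, and $K$ is simplicial if and only if $K^*$ is. The unit coordinate vectors are $\mathbf e_j$. For $a,b\in\operatorname{int}K$, put

$$M(b/a):=\min\{t:b\preceq ta\}=\max_{c\in K^*\setminus\{0\}}\frac{\langle c,b\rangle}{\langle c,a\rangle}.$$

For $c\in K^*$ and $b_1,\dots,b_q\in\mathbb R^m$, conic duality (Ben-Tal and Nemirovski, 2001) gives

$$\inf\{\langle c,z\rangle: z\succeq b_1,\dots,b_q\}=\max\Big\{\sum_j\langle c_j',b_j\rangle: c_j'\in K^*,\ \sum_jc_j'=c\Big\},\tag{1}$$

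because the left-hand problem is strictly feasible and bounded below. If $c$ is extreme, every $c_j'$ is a multiple of $c$, so the value is $\max_j\langle c,b_j\rangle$. This Riesz–Kantorovich type formula also underlies the information storability of Matsumoto and Kimura (2018).

### 2.1. Vector optimization

Write $f_c:=\langle c,F\rangle$. A point $x$ is *efficient* if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. We denote the efficient set by $X^*$.

Let $\hat c$ minimize $\|\nabla f_c(x)\|$ over $c\in C$. By the minimax theorem and the optimality condition for $\hat c$, the direction $d=d_C(x)$ satisfies

$$d=-\nabla f_{\hat c}(x),\qquad \langle c,JF(x)d\rangle\le-\|d\|^2\quad(c\in C),\tag{2}$$

with equality at $c=\hat c$.

Suppose that every $f_c$ with $c\in C$ is strongly convex. Then $x\in X^*$ if and only if $\nabla f_c(x)=0$ for some $c\in C$. Indeed, the unique minimizer of such an $f_c$ is efficient, and $d\neq0$ is a descent direction by (2).

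### 2.2. Strong convexity and smoothness

Let $\mathcal F(K)$ be the class of continuously differentiable maps $F$, in any number of variables, for which some $\mu,\ell\in\operatorname{int}K$ satisfy

$$\mu\preceq\frac{2\,[F(y)-F(x)-JF(x)(y-x)]}{\|y-x\|^2}\preceq\ell\qquad(x\ne y).\tag{3}$$

We call any such $\mu$ a *strong convexity vector* and any such $\ell$ a *smoothness vector*.

The *curvature set* $S_F$ is the closed convex hull of the quotients in (3). It is a compact subset of $\operatorname{int}K$. For $c\in K^*$, the best smoothness and strong convexity constants of $f_c$ are

$$L(c):=\max_{w\in S_F}\langle c,w\rangle,\qquad \sigma(c):=\min_{w\in S_F}\langle c,w\rangle .$$

Both are positively homogeneous, $L$ is convex, and $\sigma$ is concave.

**Definition 2.1.** The *scalarized* and *vector* condition numbers of $F\in\mathcal F(K)$ are

$$\kappa_s:=\max_{c\in K^*\setminus\{0\}}\frac{L(c)}{\sigma(c)}=\min\{t:S_F\preceq tS_F\},$$

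$$\kappa_v:=\min_{\mu,\ell\text{ as in (3)}}M(\ell/\mu)=\min\{t>0:\ \mu\preceq S_F\preceq t\mu\ \text{ for some }\mu\}.$$

The minima exist by compactness, and $\kappa_s\le\kappa_v$. Taking $\mu$ and $\ell$ to be multiples of one vector shows that

$$\max_{w\in S_F}M(w/e)\cdot\max_{w\in S_F}M(e/w)\ \ge\ \kappa_v\qquad(e\in\operatorname{int}K).\tag{4}$$

Every polytope $\operatorname{conv}\{w_1,\dots,w_N\}\subset\operatorname{int}K$ is the curvature set of the *diagonal quadratic*

$$Q(x):=\tfrac12\sum_{j=1}^Nx_j^2\,w_j ,\tag{5}$$

for which $X^*=\{0\}$. In this case, both maxima in (4) are attained among the $w_j$.

**Remark 2.1.** Suppose that $S_F$ has a least upper bound $\ell$ and a greatest lower bound $\mu$, as in Chen et al. (2024a, Definitions 2.6–2.8). Then $\kappa_v$ is their condition number. Applying (1) to polytopes shrinking to $\pm S_F$ gives $\langle c,\ell\rangle=L(c)$ and $\langle c,\mu\rangle=\sigma(c)$ for extreme $c$, so $\kappa_v=\kappa_s$. Question (Q) therefore concerns the problems for which one of these two vectors is missing.

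## 3. Condition numbers of VOPs in a fixed dimension

For integers $p,q\ge1$, let

$$K_{p,q}:=\Big\{(u;v)\in\mathbb R^p_+\times\mathbb R^q_+:\sum_iu_i=\sum_jv_j\Big\}.$$

This is a proper cone in a space of dimension $p+q-1$, and its order is coordinatewise.

**Example 3.1.** On $K_{2,2}$, take (5) with the vectors

$$(2,4;3,3),\quad(4,2;3,3),\quad(6,6;9,3),\quad(6,6;3,9).$$

Each coordinate varies by a factor $3$, so $\kappa_s=3$. The $u$-coordinates of a lower bound sum to at most $4$, while the $v$-coordinates of an upper bound sum to at least $18$. Hence $\kappa_v\ge9/2$.

The cones $K_{p,q}$ turn out to be the worst ones. For $\kappa\ge1$, define

$$\Phi_m(\kappa):=\max_{\substack{p+q=m+1\\p,q\ge1}}\ \min\Big\{\frac{\kappa\,(1+(p-1)\kappa)}{p},\ \frac{q\,\kappa^2}{\kappa+q-1}\Big\}.\tag{6}$$

Both terms are at least $\kappa$ and strictly increasing in $\kappa$. They are nondecreasing in $p$ and $q$, respectively.

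**Theorem 3.1.** *Let $m\ge2$.*

(i) *For every proper cone $K\subset\mathbb R^m$ and every $F\in\mathcal F(K)$, we have $\kappa_v\le\Phi_m(\kappa_s)$.*

(ii) *For every $\kappa\ge1$, there are an $m$-dimensional polyhedral cone and a diagonal quadratic with $\kappa_s=\kappa$ and $\kappa_v=\Phi_m(\kappa)$.*

*Proof.* (i) Put $\kappa=\kappa_s$ and fix $0<t<\kappa_v$. The half-spaces

$$\{\mu:\langle c,\mu\rangle\le\sigma(c)\},\qquad\{\mu:\langle c,\mu\rangle\ge L(c)/t\},\qquad c\in K^*\setminus\{0\},$$

have no common point. Those given by $m$ linearly independent vectors $c$ have a compact intersection. Hence finitely many of the half-spaces have no common point, and by Helly's theorem at most $m+1$ suffice.

Apply Farkas' lemma and absorb the multipliers by homogeneity. We obtain nonzero $c_1,\dots,c_p,c_1',\dots,c_q'\in K^*$ with $p+q\le m+1$ and

$$\sum_ic_i=\sum_jc_j',\qquad t\alpha<\beta,\qquad\text{where }\ \alpha:=\sum_i\sigma(c_i),\quad\beta:=\sum_jL(c_j').$$

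Since $K^*$ is pointed, $p,q\ge1$.

Choose $i$ with $\sigma(c_i)\ge\alpha/p$, and $a\in S_F$ with $\langle c_i,a\rangle=\sigma(c_i)$. Using $L\le\kappa\sigma$, we get

$$\frac\beta\kappa\le\sum_k\langle c_k',a\rangle=\sum_k\langle c_k,a\rangle\le\sigma(c_i)+\kappa(\alpha-\sigma(c_i))\le\frac{1+(p-1)\kappa}{p}\,\alpha .$$

Next choose $j$ with $L(c_j')\ge\beta/q$, and $b\in S_F$ with $\langle c_j',b\rangle=L(c_j')$. Then

$$\kappa\alpha\ge\sum_k\langle c_k,b\rangle=\sum_k\langle c_k',b\rangle\ge L(c_j')+\frac{\beta-L(c_j')}{\kappa}\ge\frac{\kappa+q-1}{q\kappa}\,\beta .$$

Thus $t<\beta/\alpha\le\Phi_m(\kappa)$. Letting $t\uparrow\kappa_v$ proves (i).

(ii) Let $(p,q)$ attain the maximum in (6), and put $\beta=\Phi_m(\kappa)$. Consider the polytope

$$S:=\Big\{(u;v)\in K_{p,q}:\ \frac1p\le u_i\le\frac\kappa p,\ \ \frac{\beta}{q\kappa}\le v_j\le\frac\beta q\ \text{ for all }i,j\Big\}.$$

Fix $u_i=1/p$ for one index $i$. The box constraints then let $\sum u$ range over $[1,(1+(p-1)\kappa)/p]$ and $\sum v$ over $[\beta/\kappa,\beta]$. These intervals meet by (6), so $S$ contains a point with $u_i=1/p$.

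Fix instead $v_j=\beta/q$. The two ranges are now $[1,\kappa]$ and $[\beta(\kappa+q-1)/(q\kappa),\beta]$, which also meet. So $S$ contains a point with $v_j=\beta/q$.

Take a diagonal quadratic with curvature set $S$. The box constraints give $\kappa_s\le\kappa$. If $\mu=(u;v)$ satisfies $\mu\preceq S\preceq t\mu$, then $u_i\le1/p$ and $tv_j\ge\beta/q$ for all $i,j$. Therefore $\beta\le t\sum v=t\sum u\le t$. Together with (i), this yields

$$\Phi_m(\kappa)\le\kappa_v\le\Phi_m(\kappa_s)\le\Phi_m(\kappa).$$

Strict monotonicity of $\Phi_m$ gives $\kappa_s=\kappa$. ∎

**Remark 3.1.** In (6), the choice $p=1$ gives $\kappa$, and every other choice has $q\le m-1$. Using $p=2$ for the lower bound, we obtain

$$\tfrac12\kappa\min\{\kappa,m-1\}\le\Phi_m(\kappa)\le\frac{(m-1)\kappa^2}{\kappa+m-2}\le\kappa\min\{\kappa,m-1\}.$$

The middle inequality is an equality for $\kappa\ge m-2$. Taking $p\approx q$ shows that $\Phi_m(\kappa)\to\kappa^2$ as $m\to\infty$.

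**Remark 3.2.** In Thompson's metric $\log\max\{M(a/b),M(b/a)\}$, the set $S_F$ has diameter $\log\kappa_s$ and circumradius $\frac12\log\kappa_v$. Theorem 3.1 thus gives the largest circumradius for each dimension and diameter. For odd $m$, the ratio of the two tends to $m/(m+1)$ as $\kappa_s\downarrow1$. This is Bohnenblust's constant for normed spaces.

## 4. Condition numbers of VOPs with a fixed cone

### 4.1. The price of a cone

**Definition 4.1.** The *price* of $K$ is $\rho(K):=\sup_{F\in\mathcal F(K)}\kappa_v/\kappa_s$.

The price also measures how close one can come to a least smoothness vector.

**Proposition 4.1.** *For $\rho\ge1$, the following are equivalent.*

(i) $\rho(K)\le\rho$.

(ii) *For all nonempty $A,B\subset K$ with $B\preceq A$, there is $z$ with $B\preceq z\preceq\rho A$.*

(iii) *Every $F\in\mathcal F(K)$ has a smoothness vector $\ell$ with $\ell\preceq\rho\ell'$ for all smoothness vectors $\ell'$.*

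*If they fail, then for every sufficiently large $\kappa$ some diagonal quadratic has $\kappa_s\le\kappa$ and $\kappa_v>\rho\kappa$.*

*Proof.* For (ii)⇒(iii), let $B=S_F$ and let $A$ be the set of smoothness vectors.

For (iii)⇒(i), note that $\kappa_sw$ is a smoothness vector for each $w\in S_F$. Hence $\ell/(\rho\kappa_s)\preceq S_F\preceq\ell$.

Now suppose that (ii) fails, so the compact order intervals $[b,\rho a]$ have no common point. By compactness, we may take $A$ and $B$ finite. The intersection stays empty when a sufficiently small vector of $\operatorname{int}K$ is added to every $a$ and $b$. So we may also assume $A,B\subset\operatorname{int}K$.

Let $\kappa\ge M(w/w')$ for all $w,w'\in A\cup B$, and form (5) from the vectors in $A\cup\kappa B$. The choice of $\kappa$ and the relation $B\preceq A$ give $\kappa_s\le\kappa$. If $\kappa_v\le\rho\kappa$, some $\mu$ satisfies $\mu\preceq A$ and $\kappa B\preceq\rho\kappa\mu$. Then $z=\rho\mu$ lies in every interval, a contradiction. This proves the last assertion, and with it (i)⇒(ii). ∎

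By (ii), $\rho(K_1\times K_2)=\max\{\rho(K_1),\rho(K_2)\}$. Our lower bounds on the price all come from the next inequality.

**Lemma 4.1.** *Let $c_1,\dots,c_p$ be extreme in $K^*$, and let $c_1',\dots,c_q'\in K^*$ satisfy $\sum_ic_i=\sum_jc_j'$. Then, for all $b_1,\dots,b_q\in K$,*

$$\sum_j\langle c_j',b_j\rangle\le\rho(K)\sum_i\max_j\langle c_i,b_j\rangle.\tag{7}$$

*Proof.* Let $A$ be the set of upper bounds of $B=\{b_1,\dots,b_q\}$, and choose $z$ with $B\preceq z\preceq\rho(K)A$. Then

$$\sum_j\langle c_j',b_j\rangle\le\sum_j\langle c_j',z\rangle=\sum_i\langle c_i,z\rangle\le\rho(K)\sum_i\inf_{a\in A}\langle c_i,a\rangle .$$

Apply (1) to each extreme vector $c_i$. ∎

### 4.2. Simplicial and non-simplicial cones

No cone has a price strictly between $1$ and $2$.

**Theorem 4.1.** *If $K$ is simplicial, then $\rho(K)=1$. Otherwise, $2\le\rho(K)\le m-1$.*

*Proof.* For a simplicial cone, the coordinatewise supremum of $B$ in a generating basis satisfies Proposition 4.1(ii) with $\rho=1$. The bound $m-1$ follows from Remark 3.1.

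Let $K$ be non-simplicial. Any $m$ linearly independent extreme vectors of $K^*$ generate a closed cone $P\subsetneq K^*$. Join a point of $\operatorname{int}P$ to a point of $(\operatorname{int}K^*)\setminus P$. This segment lies in $\operatorname{int}K^*$ and crosses the boundary of $P$. Hence some $c\in\operatorname{int}K^*$ is a sum $c_1+\dots+c_p$ of $p\le m-1$ extreme vectors.

Choose $h\ne0$ orthogonal to $c_1,\dots,c_p$, and put

$$\tau:=\min\{\langle c,z\rangle:z\succeq h,\ z\succeq-h\}.$$

Feasible points lie in $K$ and $c\in\operatorname{int}K^*$, so a minimizer $z$ exists. Since $K$ is pointed, $z\ne0$, and thus $\tau>0$.

By (1), we can write $c=c_1'+c_2'$ with $c_1',c_2'\in K^*$ and $\langle c_1'-c_2',h\rangle=\tau$. The vectors $b_1=z+h$ and $b_2=z-h$ lie in $K$ and satisfy

$$\langle c_1',b_1\rangle+\langle c_2',b_2\rangle=2\tau,\qquad\sum_i\max_j\langle c_i,b_j\rangle=\langle c,z\rangle=\tau .$$

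Lemma 4.1 gives $\rho(K)\ge2$. ∎

**Example 4.1.** Let $K=\{(t,y)\in\mathbb R\times\mathbb R^{m-1}:\|y\|_1\le t\}$ with $m\ge3$, and let $\mathbf 1$ be the all-ones vector. For $j\le m-1$, take

$$b_j=(1,\mathbf e_j),\qquad c_j'=(1,2\mathbf e_j-\mathbf 1),\qquad c_1=(1,\mathbf 1),\qquad c_2=(m-2)(1,-\mathbf 1).$$

Then (7) reads $2(m-1)\le2\rho(K)$. So $\rho(K)=m-1$.

### 4.3. Barriers and symmetric cones

Let $\phi$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. For $e\in\operatorname{int}K$, put $\|h\|_e:=\langle\nabla^2\phi(e)h,h\rangle^{1/2}$. We use three facts from Nesterov and Nemirovskii (1994, Chapter 2):

- $\langle-\nabla\phi(e),e\rangle=\nu$;
- $\|h\|_e\le\langle-\nabla\phi(e),h\rangle$ for $h\in K$;
- $e-h\in K$ whenever $\|h\|_e\le1$.

**Theorem 4.2.**

(i) *If $e$ minimizes $\phi$ over $S_F$, then $e/\kappa_s\preceq S_F\preceq\nu e$. In particular, $\rho(K)\le\nu$.*

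(ii) *The price of a symmetric cone is the largest rank of its irreducible factors.*

*Proof.* (i) The first relation holds because $e\in S_F$. For $w\in S_F$, optimality gives $\langle\nabla\phi(e),w-e\rangle\ge0$. Hence $\|w\|_e\le\langle-\nabla\phi(e),w\rangle\le\nu$, and so $e-w/\nu\in K$.

(ii) We may assume that $K$ is irreducible of rank $r$. The barrier $-\log\det$ has parameter $r$ (Güler, 1996), so $\rho(K)\le r$. The case $r=1$ is trivial. For $r=2$, the cone is a Lorentz cone of dimension at least $3$, and Theorem 4.1 applies.

For $r\ge3$, the cone consists of the positive semidefinite Hermitian $r\times r$ matrices over the reals, the complex numbers, the quaternions or, when $r=3$, the octonions. It is self-dual for the trace form, and idempotents of trace one are extreme (Faraut and Korányi, 1994). Take

$$b_j=c_j'=\mathbf e_j\mathbf e_j^T,\qquad c_\varepsilon=2^{-r}\varepsilon\varepsilon^T\quad(\varepsilon\in\{\pm1\}^r).$$

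Both $\sum_jc_j'$ and $\sum_\varepsilon c_\varepsilon$ equal the identity, and $\langle c_\varepsilon,b_j\rangle=2^{-r}$. So (7) gives $r\le\rho(K)$. ∎

Part (i) gives a rule for selecting a flat base: use $C_{\nu e}$, where $e$ minimizes a barrier over the curvature set. On irreducible symmetric cones, its guarantee is the best possible. The prices obtained above are collected in the following table.

| Cone | $\rho(K)$ |
|---|---|
| Simplicial | $1$ |
| Any non-simplicial cone in $\mathbb R^3$, such as the exponential cone | $2$ |
| Lorentz cone in $\mathbb R^m$, $m\ge3$ | $2$ |
| Positive semidefinite $r\times r$ matrices | $r$ |
| $\ell_1$-norm cone in $\mathbb R^m$ | $m-1$ |

## 5. First-order methods for VOPs with curved bases

We first transfer the classical contraction estimate for gradient descent to an arbitrary base.

**Lemma 5.1.** *Suppose that $L\le1$ and $\sigma\ge1/\kappa$ on a base $C$, and let $0<t\le2\kappa/(\kappa+1)$. Then the iterates $x^{k+1}=x^k+t\,d_C(x^k)$ satisfy $F(x^{k+1})\preceq F(x^k)$ and converge to some $x^*\in X^*$, with*

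$$\|x^k-x^*\|\le\kappa\,(1-t/\kappa)^k\operatorname{dist}(x^0,X^*).$$

*Proof.* Write $d^k=d_C(x^k)$. For $c\in C$, relation (2) gives

$$f_c(x^{k+1})-f_c(x^k)\le-t(1-t/2)\|d^k\|^2\le0 .$$

Let $\hat c$ be as in (2) at $x^k$. The function $f_{\hat c}$ is $1$-smooth and $1/\kappa$-strongly convex. For our range of $t$, the map $T=\mathrm{id}-t\nabla f_{\hat c}$ is therefore $(1-t/\kappa)$-Lipschitz (see Ryu and Boyd, 2016). Since $x^{k+1}=T(x^k)$,

$$t\|d^{k+1}\|\le t\|\nabla f_{\hat c}(x^{k+1})\|=\|T(x^{k+1})-T(x^k)\|\le(1-t/\kappa)\,t\|d^k\| .$$

Summing the steps, we find a limit $x^*$ with $\|x^k-x^*\|\le\kappa(1-t/\kappa)^k\|d^0\|$. By continuity, $\min_{c\in C}\|\nabla f_c(x^*)\|=0$, so $x^*\in X^*$.

Finally, each $\bar x\in X^*$ has $\nabla f_c(\bar x)=0$ for some $c\in C$. Hence $\|d^0\|\le\|\nabla f_c(x^0)\|\le\|x^0-\bar x\|$. ∎

We now divide *every* scalarization by its own smoothness constant, extending the scaling of Chen et al. (2024b). Put

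$$C_F:=\operatorname{conv}\{c\in K^*:L(c)=1\}.$$

This set is compact and generates $K^*$. Convexity of $L$ and concavity of $\sigma$ give $L\le1$ and $\sigma\ge1/\kappa_s$ on $C_F$. In particular, $C_F$ is a base.

> **Algorithm 1** (steepest descent with the curved base).
> Choose $x^0$ and $0<t\le2\kappa_s/(\kappa_s+1)$, for example $t=1$.
> For $k=0,1,\dots$, set $x^{k+1}:=x^k+t\,d_{C_F}(x^k)$.

**Theorem 5.1.**

(i) *Algorithm 1 is monotone and converges to some $x^*\in X^*$, with*
$$\|x^k-x^*\|\le\kappa_s(1-t/\kappa_s)^k\operatorname{dist}(x^0,X^*).$$

(ii) *Every diagonal quadratic has a starting point $x^0\neq0$ with the following property. For any bases $C_k$ on which $L\le1$, the iterates $x^{k+1}=x^k+d_{C_k}(x^k)$ satisfy $\|x^k\|\ge(1-1/\kappa_s)^k\|x^0\|$.*

*Proof.* Part (i) is Lemma 5.1. For (ii), note that for the quadratic (5),

$$d_C(x)=-\Big(\min_{c\in C}\langle c,w_j\rangle\Big)x\qquad(x\in\mathbb R\mathbf e_j).\tag{8}$$

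Choose $\bar c\in K^*\setminus\{0\}$ and $j$ with $\langle\bar c,w_j\rangle=L(\bar c)/\kappa_s$, and let $x^0=\mathbf e_j$. Each $C_k$ contains a positive multiple of $\bar c$, so the minimum in (8) is at most $1/\kappa_s$. ∎

For a smoothness vector $\ell$, the step $d_{C_\ell}(x)$ is the majorization-minimization step of Chen et al. (2024a) with surrogate $JF(x)d+\frac12\|d\|^2\ell$. The curved base selects, at each point, the surrogate that allows the longest step.

**Proposition 5.1.** *Let $d=d_{C_F}(x)\ne0$. Then $\ell_x:=-JF(x)d/\|d\|^2$ is a smoothness vector, and $d=d_{C_{\ell_x}}(x)$. Every smoothness vector $\ell$ satisfies $\|d_{C_\ell}(x)\|\le\|d\|$. Moreover, $d/\|d\|^2$ solves*

$$\min\{\|v\|:\ JF(x)v+w\preceq0\ \text{ for all }w\in S_F\}.\tag{9}$$

*Proof.* A vector $\ell$ is a smoothness vector exactly when $\langle c,\ell\rangle\ge1$ on $C_F$. So (2) shows that $\ell_x$ is one, and that $\hat c\in C_{\ell_x}$. Every $c\in C_{\ell_x}$ has $\langle\nabla f_c(x),d\rangle=-\|d\|^2$, and hence $\|\nabla f_c(x)\|\ge\|d\|$. This proves $d=d_{C_{\ell_x}}(x)$.

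For any smoothness vector $\ell$, the point $\hat c/\langle\hat c,\ell\rangle$ lies in $C_\ell$. Therefore $\|d_{C_\ell}(x)\|\le\|d\|/\langle\hat c,\ell\rangle\le\|d\|$.

Finally, $v$ is feasible in (9) exactly when $-JF(x)v$ is a smoothness vector. Thus $d/\|d\|^2$ is feasible, and every feasible $v$ satisfies $1\le\langle\hat c,-JF(x)v\rangle=\langle d,v\rangle\le\|d\|\|v\|$. ∎

**Remark 5.1.** Algorithm 1 needs curvature information, as does the base $C_\ell$. One may replace $S_F$ by any known compact convex superset in $\operatorname{int}K$, and Theorem 5.1(i) then holds with the value of $\kappa_s$ for that set. For a polytope with $N$ vertices, (9) has $N$ conic constraints.

## 6. First-order methods for VOPs with flat bases

### 6.1. Steepest descent without line search

The flat bases on which $L\le1$ are exactly the sets $C_\ell$ with $\ell$ a smoothness vector.

**Proposition 6.1.** *Consider the iteration $x^{k+1}=x^k+d_{C_\ell}(x^k)$.*

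(i) *Every $F\in\mathcal F(K)$ has a smoothness vector $\ell$ for which the iterates converge to some $x^*\in X^*$, with $\|x^k-x^*\|\le\kappa_v(1-1/\kappa_v)^k\operatorname{dist}(x^0,X^*)$.*

(ii) *For every diagonal quadratic and every smoothness vector $\ell$, some $x^0\ne0$ gives $\|x^k\|\ge(1-1/\kappa_v)^k\|x^0\|$.*

*Proof.* For (i), take a pair $(\mu,\ell)$ attaining $\kappa_v$ and apply Lemma 5.1 to $C_\ell$.

For (ii), relation (8) gives

$$x^{k+1}=\big(1-1/M(\ell/w_j)\big)x^k\qquad(x^k\in\mathbb R\mathbf e_j).\tag{10}$$

By (4) with $e=\ell$, some index $j$ has $M(\ell/w_j)\ge\kappa_v$. ∎

### 6.2. Steepest descent with line search

Call $x^{k+1}=x^k+t_kd_{C_e}(x^k)$ a *monotone $e$-sequence* if $t_k\ge0$ and $F(x^{k+1})\preceq F(x^k)$ for all $k$. This covers the Armijo rule, exact line search, and any monotone rule with full knowledge of $F$.

Given $w_1,\dots,w_N\in\operatorname{int}K$, define

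$$F(s,y):=\tfrac12\sum_is_i^2w_i+\tfrac12\|y\|^2w_1+y,\qquad(s,y)\in\mathbb R^N\times w_1^\perp.\tag{11}$$

Its curvature set is again $\operatorname{conv}\{w_1,\dots,w_N\}$.

**Lemma 6.1.** *Let $e\in\operatorname{int}K$, and suppose that*

$$\frac{2}{M(w_j/e)\,M(e/w_j)}<\theta<1$$

*for some $j$. Then (11) has a point $x^0\notin X^*$ from which every monotone $e$-sequence satisfies*

$$\operatorname{dist}(x^k,X^*)\ge(1-\theta)^k\operatorname{dist}(x^0,X^*).\tag{12}$$

*Proof.* We have $\min_{c\in C_e}\langle c,w_j\rangle=1/M(e/w_j)$. So there is $\bar c\in C_e\cap\operatorname{int}K^*$ with

$$2\langle\bar c,w_j\rangle/M(w_j/e)<\theta.\tag{13}$$

Let $P$ be the orthogonal projection onto $w_1^\perp$. Then

$$\nabla f_c(s,y)=\big((\langle c,w_i\rangle s_i)_i,\ \langle c,w_1\rangle y+Pc\big),$$

so every efficient point has $s=0$. Put $\bar y=-P\bar c/\langle\bar c,w_1\rangle$ and $\bar x=(0,\bar y)\in X^*$. The vector $Pc/\langle c,w_1\rangle$ determines $c$ up to scale. Hence $\bar c$ is the only $c\in C_e$ with $\nabla f_c(\bar x)=0$.

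Consider points $x=(\xi\mathbf e_j,y)$ with $\xi>0$. By (2), the direction has the form

$$d=(-\delta\mathbf e_j,\eta),\qquad\delta=\xi\langle\hat c,w_j\rangle>0 .$$

As $x\to\bar x$, we have $\|d\|\le\|\nabla f_{\bar c}(x)\|\to0$. By compactness of $C_e$ and uniqueness of $\bar c$, it follows that $\hat c\to\bar c$. In particular, $\hat c\in\operatorname{int}K^*$ near $\bar x$.

By (2), the linear function $c\mapsto\langle c,JF(x)d+\|d\|^2e\rangle$ is nonpositive on $K^*$ and vanishes at the interior point $\hat c$. It is therefore zero, that is,

$$-\|d\|^2e=JF(x)d=-\xi\delta w_j+\langle y,\eta\rangle w_1+\eta .$$

Applying $P$ gives $\eta=\xi\delta Pw_j-\|d\|^2Pe=o(\|d\|)$. Thus $\|\eta\|/\delta\to0$ and $\|d\|/\delta\to1$.

Since $F$ is quadratic,

$$F(x+td)-F(x)=-t\|d\|^2e+\tfrac{t^2}{2}\big(\delta^2w_j+\|\eta\|^2w_1\big).$$

A monotone step therefore satisfies $t\delta^2w_j\preceq2\|d\|^2e$. Consequently,

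$$\frac{t\delta}{\xi}=t\langle\hat c,w_j\rangle\le\frac{\|d\|^2}{\delta^2}\cdot\frac{2\langle\hat c,w_j\rangle}{M(w_j/e)} .$$

By (13), there is $\epsilon>0$ such that $\|\eta\|\le\delta$, and $t\delta\le\theta\xi$ for every monotone step, throughout the set

$$U:=\{(\xi\mathbf e_j,y):\ \xi>0,\ \xi+\|y-\bar y\|\le\epsilon\}.$$

Such a step lowers $\xi$ by $t\delta\le\theta\xi$ and moves $y$ by at most $t\delta$, so it stays in $U$. Starting from $x^0=(\epsilon\mathbf e_j,\bar y)$, we get $\operatorname{dist}(x^k,X^*)\ge\xi_k\ge(1-\theta)^k\epsilon$. Since $\operatorname{dist}(x^0,X^*)=\epsilon$, this is (12). ∎

**Theorem 6.1.** *Take a diagonal quadratic on $K$ with condition numbers $\kappa_s$ and $\kappa_v>2$. Then some quadratic map ordered by $K\times K$ has the same condition numbers and the following property. For every flat base $C_e$ and every $\theta\in(2/\kappa_v,1)$, there is $x^0\notin X^*$ from which every monotone $e$-sequence satisfies (12).*

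*Proof.* Form (11) on $K\times K$ from all pairs $(w_i,w_j)$. Its curvature set is $S_Q\times S_Q$, so both condition numbers are unchanged.

For $e=(e_1,e_2)$ and $l=1,2$, put $\alpha_l=\max_iM(w_i/e_l)$ and $\beta_l=\max_iM(e_l/w_i)$. By (4), $\alpha_l\beta_l\ge\kappa_v$. The two components of a pair can be chosen independently, so some pair $w$ satisfies

$$M(w/e)M(e/w)\ge\max\{\alpha_1\beta_2,\alpha_2\beta_1\}\ge\sqrt{\alpha_1\beta_1\alpha_2\beta_2}\ge\kappa_v .$$

Now apply Lemma 6.1. ∎

**Remark 6.1.** On this problem, Algorithm 1 with its largest stepsize has factor $1-2/(\kappa_s+1)$. No flat base with a monotone line search has a worst-case factor below $1-2/\kappa_v$. By Proposition 4.1, the ratio $\kappa_v/(\kappa_s+1)$ can be arbitrarily close to $\rho(K)=\rho(K\times K)$. By Theorem 3.1, it can be of order $\kappa_s$ once $m\ge\kappa_s$.

### 6.3. Steepest descent with variable bases

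By Proposition 5.1, a suitable flat base at each iterate removes the loss. For the semidefinite order, even a long list of precomputed surrogates cannot do so.

**Theorem 6.2.** *Let $K$ be the cone of real positive semidefinite $r\times r$ matrices, with $r\ge5$, and let $\kappa\ge r+1$. There is a diagonal quadratic with $\kappa_s\le\kappa$ and the following property. For every set $\mathcal L$ of at most $\exp(r/27)$ smoothness vectors, there is $x^0\ne0$ such that every sequence $x^{k+1}=x^k+d_{C_{\ell_k}}(x^k)$ with $\ell_k\in\mathcal L$ satisfies*

$$\|x^k\|\ge\Big(1-\frac{24}{r\kappa}\Big)^k\|x^0\| .$$

*Proof.* For $j\le r$ and $v\in\{\pm r^{-1/2}\}^r$, put

$$B_j=I+r\,\mathbf e_j\mathbf e_j^T,\qquad A_v=3vv^T+(2r+1)(I-vv^T).$$

For positive definite $Z$ and $\lambda>0$, the relation $Z\succeq\lambda\mathbf e_j\mathbf e_j^T$ is equivalent to $(Z^{-1})_{jj}\le1/\lambda$. Since

$$\big((A_v-I)^{-1}\big)_{jj}=\frac1{2r}+\frac{1-1/r}{2r}\le\frac1r,$$

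we have $B_j\preceq A_v$. Also, $I\preceq B_j\preceq(r+1)I$ and $3I\preceq A_v\preceq(2r+1)I$. Hence the quadratic (5) formed from all $A_v$ and all $\kappa B_j$ has $\kappa_s\le\kappa$.

Let $\ell$ be a smoothness vector. From $\ell\succeq\kappa r\,\mathbf e_j\mathbf e_j^T$ for all $j$, we get $\operatorname{tr}\ell^{-1}\le1/\kappa$. So at most $r/4$ eigenvalues of $\ell$ are at most $\kappa r/4$. Let $\Pi$ be the corresponding spectral projection. If $\|\Pi v\|^2\le1/2$, then

$$M(\ell/A_v)\ge\frac{v^T\ell v}{v^TA_vv}\ge\frac{\kappa r}{24}.\tag{14}$$

Choose $v$ uniformly at random, and let $g$ be an independent standard Gaussian vector. Using $\cosh a\le\exp(a^2/2)$, we obtain

$$\mathbb E\exp\big(\tfrac r4\|\Pi v\|^2\big)=\mathbb E\exp\big(\sqrt{r/2}\,\langle\Pi g,v\rangle\big)\le\mathbb E\exp\big(\tfrac14\|\Pi g\|^2\big)=2^{\operatorname{rank}(\Pi)/2}\le2^{r/8}.$$

By Markov's inequality, $\|\Pi v\|^2>1/2$ has probability at most $2^{r/8}\exp(-r/8)<\exp(-r/27)$. A union bound gives one $v$ for which (14) holds for every $\ell\in\mathcal L$. Start on the coordinate axis belonging to $A_v$ and apply (10). ∎

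**Remark 6.2.** For polyhedral cones, Chen et al. (2024a, Section 6) scale each defining inequality separately. With more than $m$ inequalities, the resulting bases are in general not flat, so the lower bounds of this section do not apply to them. Theorem 4.1 shows that this extra freedom matters for every non-simplicial polyhedral cone.

## 7. Conclusions

The vector condition number agrees with the worst scalar condition number for all problems exactly when the ordering cone is simplicial. For any other cone, the worst ratio is between $2$ and $m-1$, and in high dimension the condition number can be nearly squared. Steepest descent with a fixed flat base suffers this loss. The curved base $C_F$ avoids it, and is worst-case optimal among bases that normalize the smoothness constants to at most one.

These results concern steepest descent, not the oracle complexity of general first-order methods. The line-search bound is proved on the doubled cone $K\times K$, and we do not know whether the full factor $\rho(K)$ persists on $K$ itself. It also remains to determine which values in $[2,m-1]$ occur as prices.
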